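# Nearly optimal acceleration of Krasnoselski-Mann type algorithms for forward-backward mappings near an unknown invariant set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krasnoselski-Mann iteration stays in every convex set that contains the starting point and is invariant under the mapping. Its inertial versions need not. We determine, up to logarithmic factors, how much acceleration is possible when the mapping can be evaluated only within distance $r$ of such a set, and the set is unknown. Let $T$ be the forward-backward mapping of a convex minimization problem defined on the whole of a separable infinite-dimensional Hilbert space. Suppose that a fixed point lies within distance $R$ of the starting point and that $\varepsilon,r\le R/400$. If queries that are too far from the set are merely refused, the worst-case number of queries needed to reach $\|x-Tx\|\le\varepsilon$ is
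$$\min\{R/\varepsilon,\ (R/\varepsilon)^{1/2}(R/r)^{1/3}\},$$
up to logarithmic factors. If a refusal ends the run, $R/r$ must be added to the second term. The upper bounds come from a deterministic inertial algorithm, and the lower bounds hold for all randomized methods.

*Key words and phrases:* Krasnoselski-Mann iteration, inertial extrapolation, invariant set, oracle complexity, split feasibility problem, demimetric mapping.

## Introduction

Let $H$ be a real Hilbert space, $C\subset H$ a nonempty closed convex set, and $T$ a nonexpansive mapping with $T(C)\subset C$. We write $F(T)$ for the set of its fixed points and call $\|x-Tx\|$ the residual of $x$. The Krasnoselski-Mann iteration
$$x_0\in C,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_nTx_n,\qquad \alpha_n\in[0,1],$$
stays in $C$ without knowing it. It therefore respects every convex constraint that $T$ preserves, such as positivity or a norm bound, and it can be run when $T$ is available only on $C$.

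To speed it up, P.-E. Maingé [10], following F. Alvarez and H. Attouch [1], evaluated $T$ at an extrapolated point. G.C. Ugwunnadi, L.Y. Haruna and M.H. Harbau [17] used this device for hierarchical fixed point and split monotone variational inclusion problems, with an application to split convex minimization. Their iteration begins with
$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ v_n=(1-\alpha_n)w_n+\alpha_n(\sigma_nSw_n+(1-\sigma_n)Tw_n),\end{cases}$$
where $S,T:C\to C$ and the length of the extrapolation is capped by a null sequence. The point $w_n$ need not belong to $C$, so the mappings are tacitly evaluated beyond their domain. This raises a question about all accelerated schemes: *how much acceleration does a given amount of room outside $C$ allow?*

Suppose that a fixed point lies within distance $R$ of $x_0$, that a residual $\varepsilon$ is required, and put $\kappa=R/\varepsilon$. For general nonexpansive mappings no room is needed. Halpern's iteration stays in $C$ and takes $O(\kappa)$ steps (F. Lieder [9]), which is optimal even without a restriction on the queries (J. Park and E.K. Ryu [13]).

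The situation is different for the forward-backward mappings of convex minimization. Plain iteration takes $O(\kappa)$ steps. Inertial methods in the line of Yu. Nesterov [12] and A. Beck and M. Teboulle [4] take $O(\sqrt\kappa)$ steps [8], and this is optimal [11]. These methods evaluate $T$ wherever they choose.

We allow $T$ to be evaluated only within distance $r$ of $C$, and we do not reveal $C$ to the method. Any other query is refused. In the *tolerant model* a refusal costs one query, and in the *strict model* it ends the run. Put
$$\mathcal N_1=\min\Big\{\kappa,\ \sqrt\kappa\Big(\frac Rr\Big)^{1/3}\Big\},\qquad \mathcal N_2=\min\Big\{\kappa,\ \sqrt\kappa\Big(\frac Rr\Big)^{1/3}+\frac Rr\Big\},$$
with $R/0=\infty$. For restrictions of forward-backward mappings defined on all of $H$, and for $\varepsilon,r\le R/400$, we prove the following. The lower bounds concern separable infinite-dimensional spaces.

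(a) A deterministic algorithm needs $O(\mathcal N_1\log\kappa)$ queries in the tolerant model and $O(\mathcal N_2\log^2\kappa)$ queries in the strict model.

(b) Every randomized method needs $\Omega(\mathcal N_1)$ and $\Omega(\mathcal N_2)$ queries, respectively, in the worst case.

(c) The first lower bound persists if the instance also supplies a demimetric mapping whose fixed point set is $C$.

(d) The bounds for the tolerant model carry over to the split feasibility problem and to strongly convex minimization.

(e) For large $\kappa$, every deterministic method with the optimal count $O(\sqrt\kappa)$ leaves an invariant set by a fixed fraction of $R$ on some instance.

To our knowledge, this trade-off has not been determined before. If one can project onto $C$, gradient methods can be accelerated inside $C$ (A. Auslender and M. Teboulle [2]). The case $r=0$ parallels the step size barrier [7] for the invariant-preserving time integrators of C.-W. Shu and S. Osher [14]. Y. Carmon et al. [6] obtained the exponent $2/3$ in $R/r$ for an oracle that minimizes over balls of radius $r$, but their balls may be placed anywhere.

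Two ingredients have close precedents. Lemma 6 rests on the accuracy, on average, of linear prediction along a resolvent orbit. H. Zhang et al. [19] exploit this effect along Halpern orbits. Our hard instance is built from chains of the classical kind [11], with dead zones as in B. Woodworth and N. Srebro [18]. The new ingredients are an invariant polyhedron that forces the chains to be explored one after another, and an inertial test that certifies closeness to $C$ without access to $C$.

## 1 Preliminaries

All constants implied by $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Definition 1.** The class $\mathcal F$ consists of the mappings $T=\operatorname{prox}_h\circ(I-\nabla g)$, where $g:H\to\mathbb R$ is convex with $1$-Lipschitz gradient and $h$ is proper, convex and lower semicontinuous. We call $\Phi=g+h$ the objective of $T$ and write $B=I-T$.

Every $T\in\mathcal F$ is nonexpansive, and $F(T)=\operatorname{argmin}\Phi$ (see [3]).

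**Definition 2** ([15]). A mapping $W$ with $F(W)\ne\varnothing$ is $t$-demimetric, where $t<1$, if $\langle x-p,x-Wx\rangle\ge\frac{1-t}2\|x-Wx\|^2$ for all $x$ and all $p\in F(W)$.

**Lemma 1** ([4]). *For $T\in\mathcal F$ and $y,z\in H$,*
$$\Phi(Ty)\le\Phi(z)+\langle By,y-z\rangle-\tfrac12\|By\|^2=\Phi(z)+\tfrac12\|y-z\|^2-\tfrac12\|Ty-z\|^2. \tag{1}$$

*Proof.* Add the descent inequality for $g$ from $y$ to $Ty$, the inequality $g(y)\le g(z)+\langle\nabla g(y),y-z\rangle$, and the subgradient inequality for $By-\nabla g(y)\in\partial h(Ty)$. □

**Lemma 2.** *Let $T\in\mathcal F$, $y,c\in H$ and $\beta\in(0,1)$.*

*(i) The mapping $u\mapsto T(y+u)-Ty$ belongs to $\mathcal F$.*

*(ii) The mapping $x\mapsto T(\beta x+(1-\beta)c)$ belongs to $\mathcal F$ and has a $(1-\beta)$-strongly convex objective.*

*Proof.* For (i), use the functions $g(y+u)-\langle\nabla g(y),u\rangle$ and $h(Ty+u)-\langle By-\nabla g(y),u\rangle$. For (ii), keep $h$ and replace $g$ by $\frac{1-\beta}2\|x-c\|^2+\beta^{-1}g(\beta x+(1-\beta)c)$. □

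For $\lambda\ge0$ put $J_\lambda=(I+\lambda B)^{-1}$ and $M_\lambda=I-J_\lambda=\lambda BJ_\lambda$. Both mappings are firmly nonexpansive [3], and $J_\lambda$ fixes every point of $F(T)$. We omit the index $\lambda$ when it is clear.

**Lemma 3.** *Let $T\in\mathcal F$ map a nonempty closed convex set $C$ into itself. Then neither $T$ nor $J_\lambda$ increases the distance to $C$. Moreover, $\|J_tc-J_sc\|\le|t-s|\,\|Bc\|$ for $s,t\ge0$ and $c\in H$.*

*Proof.* For $c\in C$, the point $J_\lambda c$ is the fixed point of the contraction $y\mapsto(c+\lambda Ty)/(1+\lambda)$ of $C$. So $J_\lambda(C)\subset C$, and the first claim follows from nonexpansiveness.

From $c=J_t(c+tBc)$ we get $\|c-J_tc\|\le t\|Bc\|$. For $s<t$, combine this with the identity $J_tc=J_s\big(\frac stc+(1-\frac st)J_tc\big)$. □

**Lemma 4** ([4,16]). *Let $T\in\mathcal F$, $x^*\in F(T)$, $z_0=x_0$, $\theta_j=2/(j+2)$ and*
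$$y_j=(1-\theta_j)x_j+\theta_jz_j,\qquad x_{j+1}=Ty_j,\qquad z_{j+1}=z_j+(x_{j+1}-y_j)/\theta_j. \tag{2}$$
*Then $\|y_j-x^*\|\le\|x_0-x^*\|$ for all $j$, and $\Phi(x_k)-\Phi(x^*)\le2\|x_0-x^*\|^2/(k+1)^2$ for $k\ge1$.*

*Proof.* Normalize $\Phi(x^*)=0$. Inequality (1) with $y=y_j$ and $z=(1-\theta_j)x_j+\theta_jx^*$ gives
$$\theta_j^{-2}\Phi(x_{j+1})+\tfrac12\|z_{j+1}-x^*\|^2\le(1-\theta_j)\theta_j^{-2}\Phi(x_j)+\tfrac12\|z_j-x^*\|^2,$$
where the first term on the right is absent for $j=0$. Since $(1-\theta_j)\theta_j^{-2}\le\theta_{j-1}^{-2}$, the left side never exceeds $\frac12\|x_0-x^*\|^2$. Finally, $x_{j+1}=(1-\theta_j)x_j+\theta_jz_{j+1}$, so $y_j$ is a convex combination of $z_0,\dots,z_j$. □

## 2 Main results

**Assumption 1.**

(C1) $T\in\mathcal F$.

(C2) $C$ is closed and convex, $x_0\in C$ and $T(C)\subset C$.

(C3) There is $x^*\in F(T)$ with $\|x_0-x^*\|\le R$.

(C4) $0<\varepsilon\le R/400$ and $0\le r\le R/400$.

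A method is given only $x_0,R,r,\varepsilon$. Each query is a measurable function of the earlier replies and of a random seed. A query $x$ is *answered* by $Tx$ if $\operatorname{dist}(x,C)\le r$, and is *refused* otherwise. The method *succeeds* when it makes an answered query with $\|x-Tx\|\le\varepsilon$. In the strict model this must happen before any refusal.

Put
$$\rho=\frac r6,\qquad \sigma=\frac{\rho^2\varepsilon}{50R^2},\qquad \delta=\frac{\sigma}{130\kappa},$$
so that $50\sigma\le\min\{\varepsilon,\rho,\rho^2/R\}$. Call $y$ a *$\delta$-solution for $(\lambda,c)$* if $\|y+\lambda By-c\|\le\delta$. This implies $\|y-J_\lambda c\|\le\delta$. The algorithm uses two procedures.

**Correct$(\lambda,c,u)$.** Put $\pi(x)=(c+\lambda x)/(1+\lambda)$. A round consists of $\lceil4\sqrt{1+\lambda}\rceil$ steps of (2) for the mapping $T\circ\pi$. Starting from $\pi^{-1}(u)$, perform $\lceil\log_2(3\rho(1+2\lambda)/\delta)\rceil$ rounds, each beginning at the last $x$-iterate of the previous one. Query and return $\pi(x)$, where $x$ is the final iterate.

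**Probe$(n,y,e)$.** Here $Ty$ is already known. Put $w=e/n$, $u_0=0$, $v_0=w$ and $a_0=0$. For $j=0,\dots,n-1$ compute
$$u_{j+1}=T(y+u_j+v_j)-Ty,\qquad v_{j+1}=u_{j+1}-u_j,\qquad a_{j+1}=\langle w,w-v_{j+1}\rangle. \tag{3}$$
Stop and *fail* as soon as a query is refused or $n^2a_{j+1}>\rho^2$. Otherwise *pass*.

**Algorithm 1.**

**Initialization.** Put $u=x_0$ and $\gamma=2R$.

**Step 1.** If $\gamma\le\varepsilon$, query $u$ and stop. Otherwise put
$$\nu=\begin{cases}(R\rho^2)^{1/6}\gamma^{-1/2}&\text{in the tolerant model},\\ \min\{(R\rho^2)^{1/6}\gamma^{-1/2},\ \rho/\gamma\}&\text{in the strict model}.\end{cases}$$
If $\nu<1$, replace $u$ by $T^{\lceil16R/\gamma\rceil}u$ and go to Step 4. Otherwise put $n=\lfloor\nu\rfloor$, $\lambda=n^2$ and $m=\lceil64R/(\lambda\gamma)\rceil$.

**Step 2.** Put $c_0=y=u$ and $q_0=\lceil\lambda\gamma/\rho\rceil$. For $i=1,\dots,q_0$, replace $y$ by Correct$(i\lambda/q_0,c_0,y)$. Put $c_1=y$.

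**Step 3.** For $k=0,\dots,m-2$, put $d=c_{k+1}-c_k$ and make the following attempt with $q=1,2,4,\dots$ until one attempt is completed.

> Put $y=c_{k+1}$ and $e=d/q$. For $i=0,\dots,q-1$, run Probe$(n,y,e)$. If it fails, abandon the attempt. If it passes, replace $y$ by Correct$(\lambda,c_k+(i+1)e,y+e)$.

Let $c_{k+2}$ be the last $y$ of the completed attempt. After the loop over $k$, put $u=c_m$.

**Step 4.** Replace $\gamma$ by $\gamma/2$ and return to Step 1.

**Remark 1.** Steps 2 and 3 follow the orbit $J_\lambda^ku$, which does not move away from $C$. Each new resolvent is predicted by a translation and then corrected. Recursion (3) is an inertial iteration with inertial parameter $1$. The number $a_j$ measures its loss of forward speed, and a small loss certifies that the prediction is accurate.

In Lemmas 5–8, $T\in\mathcal F$ and all recursions are computed with the true values of $T$. Refusals are treated in Theorem 1.

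**Lemma 5.** *Let $\lambda>0$ and $\|u-J_\lambda c\|\le3\rho$. Then Correct$(\lambda,c,u)$ returns a $\delta$-solution for $(\lambda,c)$, and all its queries lie within $3\rho$ of $J_\lambda c$.*

*Proof.* By Lemma 2, $T\circ\pi\in\mathcal F$ has a $(1+\lambda)^{-1}$-strongly convex objective. Its fixed point $\bar x$ satisfies $\pi(\bar x)=J_\lambda c$. By Lemma 4, $k$ steps multiply the distance to $\bar x$ by at most $2\sqrt{1+\lambda}/(k+1)$, so each round at least halves it.

The mapping $\pi$ scales all distances by the same factor. Hence Lemma 4 gives the claim about the queries, and the output is within $\delta/(1+2\lambda)$ of $J_\lambda c$. It remains to note that $I+\lambda B$ is $(1+2\lambda)$-Lipschitz. □

The next lemma shows that a resolvent orbit is almost straight on average.

**Lemma 6.** *Let $p_{k+1}=Jp_k$, $d_k=p_{k+1}-p_k$ and $E_k=\langle M(p_k+8d_k)-Mp_k,d_k\rangle$. Then $\|d_k\|$ is nonincreasing, $E_k\ge0$, and $\sum_kE_k\le1400\|d_0\|^2$.*

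*Proof.* Monotonicity of $M$ gives $E_k\ge0$. We have $Mp_i=-d_i$, so firm nonexpansiveness gives
$$\|d_{i+1}-d_i\|^2\le\|d_i\|^2-\|d_{i+1}\|^2.$$
Put $D_k=\|d_k\|^2-\|d_{k+9}\|^2$. By the Cauchy-Schwarz inequality, $\|d_{k+i}-d_k\|^2\le9D_k$ for $0\le i\le9$.

Let $x=p_k+8d_k$. Then $p_{k+9}-x=d_k+\zeta$, where $\zeta=\sum_{i=1}^8(d_{k+i}-d_k)$ has norm at most $24\sqrt{D_k}$. The vector $\chi=Mp_{k+9}-Mx$ satisfies $\langle\chi,d_k+\zeta\rangle\ge\|\chi\|^2$, whence $\langle\chi,d_k\rangle\ge-\|\zeta\|^2/4\ge-144D_k$. Therefore
$$E_k=\langle d_k-d_{k+9},d_k\rangle-\langle\chi,d_k\rangle\le\tfrac12(D_k+9D_k)+144D_k=149D_k.$$
Since $\sum_kD_k\le9\|d_0\|^2$, the lemma follows. □

**Lemma 7.** *Let $\lambda=n^2$ and $c'=y+\lambda By$, and consider all $n$ steps of (3).*

*(i) Let $0\le j\le n$, and suppose that $\lambda a_i\le\rho^2$ for all $i\le j$. Then*
$$\|y+jw-J(c'+jw)\|\le2\rho.$$
*If also $j<n$, the next query $y+u_j+v_j$ lies within $2\rho$ of $y+(j+1)w$.*

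*(ii) For every $K>6$,*
$$(K-6)\,\lambda\max_{0\le j\le n}a_j\le2\langle M(c'+Ke)-Mc',Ke\rangle.$$

*Proof.* Let $Su=T(y+u)-Ty$. By Lemma 2, $S\in\mathcal F$. Since $S0=0$, we can normalize its objective $\Psi$ so that $\Psi\ge\Psi(0)=0$. Inequality (1) at $u_j+v_j$, with test point $u_j$, shows that $\Psi(u_j)+\frac12\|v_j\|^2$ is nonincreasing. It is therefore at most $\frac12\|w\|^2$.

Put $\omega_j=v_j-w$ and $\xi_j=u_j-jw=\omega_1+\dots+\omega_j$. The last bound becomes
$$\Psi(u_j)+\tfrac12\|\omega_j\|^2\le a_j. \tag{4}$$
In particular, $a_j\ge0$.

For a vector $\Delta$, put $p=J(c'+\Delta)-y$ and $\chi=M(c'+\Delta)-Mc'$. Since $y=Jc'$, we have $p+\chi=\Delta$ and $\chi=\lambda(p-Sp)$. Hence (1) gives
$$0\le\lambda\Psi(Sp)\le\lambda\Psi(z)+\langle\chi,\Delta-z\rangle-\|\chi\|^2\qquad\forall\,z\in H. \tag{5}$$

(i) By (4), $\|\omega_i\|\le\sqrt2\rho/n$ for $i\le j$, $\|\xi_j\|\le\sqrt2\rho$, and $\lambda\Psi(u_j)\le\rho^2$. Take $\Delta=jw$ and $z=u_j$ in (5). We get $\|\chi\|^2\le\rho^2+\sqrt2\rho\|\chi\|$, so $\|\chi\|\le2\rho$. This is the first claim, because $\chi=y+jw-J(c'+jw)$. The second follows from $\|\xi_j+\omega_j\|\le\sqrt2\rho(j+1)/n$.

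(ii) Take $\Delta=Ke$, and put $\bar z=Sp$ and $\zeta=\bar z-Ke=-(1+1/\lambda)\chi$. Then $\|\zeta\|\le2\|\chi\|$. By (5) with $z=0$ and the firm nonexpansiveness of $M$,
$$\lambda\Psi(\bar z)+\tfrac12\|\zeta\|^2\le\langle\chi,Ke\rangle+\|\chi\|^2\le2\langle\chi,Ke\rangle. \tag{6}$$

Let $G_i=(I-S)(u_i+v_i)=\omega_i-\omega_{i+1}$. Inequality (1) with test point $\bar z$, together with $\Psi\ge0$, gives
$$\langle G_i,\bar z-u_{i+1}\rangle\le\Psi(\bar z)+\tfrac12\|G_i\|^2.$$
Here $\bar z-u_{i+1}=(Kn-i-1)w+\zeta-\xi_{i+1}$ and $\langle G_i,w\rangle=a_{i+1}-a_i$. Using $\xi_{i+1}=\xi_i+\omega_{i+1}$, we obtain
$$(Kn-i-1)(a_{i+1}-a_i)\le\Psi(\bar z)+\tfrac12\|\omega_i\|^2+\tfrac12\|\omega_{i+1}\|^2+\langle\omega_i,\xi_i-\zeta\rangle-\langle\omega_{i+1},\xi_{i+1}-\zeta\rangle.$$

Choose $j$ with $a_j=a:=\max_ia_i$, and sum over $0\le i<j$. The left sides add up to
$$(Kn-j)a+\sum_{0<i<j}a_i\ge(K-1)na.$$
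We have $\omega_0=0$, and (4) gives $\|\omega_i\|^2\le2a$ and $\|\xi_j\|\le n\sqrt{2a}$. So the right sides add up to at most
$$n\Psi(\bar z)+4na+\langle\omega_j,\zeta\rangle\le n\Psi(\bar z)+5na+\frac{\|\zeta\|^2}{2n}.$$
Multiplying by $n$ and applying (6) proves (ii). □

**Lemma 8.** *For $u\in H$, $x^*\in F(T)$, $m\ge1$ and $\lambda\ge1$, both $m\|BT^mu\|^2$ and $\lambda m\|BJ_\lambda^mu\|^2$ are at most $2\|Bu\|\,\|u-x^*\|$.*

*Proof.* Normalize $\Phi(x^*)=0$. By (1),
$$\Phi(Tu)+\tfrac12\|Bu\|^2\le\|Bu\|\,\|u-x^*\|.$$
Also $\Phi(T^{k+1}u)\le\Phi(T^ku)-\frac12\|BT^ku\|^2$, and $\|BT^ku\|$ is nonincreasing. Summing over $1\le k\le m$ gives the first bound.

Let $p_k=J^ku$ and $V_k=\Phi(Tp_k)+\frac12\|Bp_k\|^2$. Apply (1) at $p_{k+1}$ with test point $Tp_k$. Since $p_{k+1}-Tp_k=Bp_k-\lambda Bp_{k+1}$, this yields
$$V_{k+1}\le V_k-(\lambda-\tfrac12)\|Bp_{k+1}\|^2.$$
The numbers $\|Bp_{k+1}\|=\|p_{k+1}-p_k\|/\lambda$ are nonincreasing, so summation gives the second bound. □

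**Theorem 1.** *Under Assumption 1, Algorithm 1 stops at an answered query $u$ with $\|u-Tu\|\le\varepsilon$ and $\|u-x^*\|\le2R$. In the tolerant model it makes $O(\mathcal N_1\log\kappa)$ queries. In the strict model it makes $O(\mathcal N_2\log^2\kappa)$ queries, and none is refused.*

*Proof.* Call the work done for one value $\gamma>\varepsilon$ a stage, and call the stage accelerated if $\nu\ge1$. In an accelerated stage,
$$\varepsilon<\lambda\gamma\le(R\rho^2)^{1/3}\le R,\qquad \frac{\lambda^2\gamma^2}{\rho^2}\le\frac R{\lambda\gamma}\le m\le\frac{65R}{\lambda\gamma}. \tag{7}$$
Thus $2m\delta\le\sigma$, and the sum of $m\delta$ over all accelerated stages is at most $130\kappa\delta=\sigma$.

We show by induction that each stage starts with
$$\|Bu\|\le\gamma,\qquad \operatorname{dist}(u,C)\le\Sigma,\qquad \|u-x^*\|\le R+\Sigma, \tag{8}$$
where $\Sigma\le\sigma$ is the sum of $m\delta$ over the earlier accelerated stages. This holds initially. By Lemmas 3 and 8, a stage with $\nu<1$ preserves (8) and makes $O(R/\gamma)$ queries, all answered. Now consider an accelerated stage.

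*Step 2.* By Lemma 3 and induction on $i$, each call of Correct starts within $\rho+\delta$ of its target $J_{i\lambda/q_0}u$. This target is within $\sigma$ of $C$. By Lemma 5, all queries are answered and $c_1$ is a $\delta$-solution for $(\lambda,c_0)$.

*Step 3: distances.* Let $p_k=J^ku$, with $d_k$ and $E_k$ as in Lemma 6. Then $\|d_k\|\le\|d_0\|\le\lambda\gamma$. Suppose that $c_{l+1}$ is a $\delta$-solution for $(\lambda,c_l)$ for all $l\le k$. Then $\|c_l-p_l\|\le l\delta$ for $l\le k+1$. Hence the segment $[c_k,c_{k+1}]$ lies within $\sigma$ of $C$, and $\|d-d_k\|\le\sigma$.

Suppose that, during an attempt, $y$ is a $\delta$-solution for $(\lambda,c_k+ie)$. This is true for $i=0$. The point $c'=y+\lambda By$ is within $\delta$ of $c_k+ie$, so Lemma 3 gives
$$\operatorname{dist}(J(c'+jw),C)\le2\sigma,\qquad 0\le j\le n. \tag{9}$$
If Probe passes, Lemma 7(i) gives $\|y+e-J(c_k+(i+1)e)\|\le2\rho+\delta$. By Lemma 5, the following call of Correct meets no refusal and returns a $\delta$-solution for $(\lambda,c_k+(i+1)e)$. This continues the inductions on $i$ and $k$.

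In the strict model $n\gamma\le\rho$, so $\|w\|\le(\lambda\gamma+\sigma)/n\le\rho+\sigma$. Probe queries $y+u_j+v_j$ only if $\lambda a_l\le\rho^2$ for all $l\le j$. By Lemma 7(i) and (9), this query is within $4\rho+\|w\|+2\sigma\le6\rho=r$ of $C$. Thus no query is refused in the strict model.

*Step 3: termination.* Put $\bar c=p_k+(i/q)d_k$, so that $\|c'-\bar c\|\le\sigma$. The function $t\mapsto\langle M(p_k+td_k),d_k\rangle$ is nondecreasing, and $M$ is nonexpansive. Therefore
$$\begin{aligned}\langle M(c'+7d)-Mc',d\rangle&\le\langle M(\bar c+7d_k)-M\bar c,d_k\rangle+9\sigma\|d_k\|+7\sigma\|d\|\\&\le E_k+23R\sigma\le E_k+\rho^2.\end{aligned}$$
Lemma 7(ii) with $K=7q$ now gives $q\lambda\max_ja_j\le14(E_k+\rho^2)$.

Let $q\ge14(1+E_k/\rho^2)$. Then $\lambda a_j\le\rho^2$ for every $j\le n$. By Lemma 7(i), applied to $j$ and $j+1$, the query $y+u_j+v_j$ is within $4\rho$ of $J(c'+(j+1)w)$. By (9) it is answered. So in either model every probe passes, and the attempt is completed. Since $q$ doubles, all attempts for the index $k$ together contain at most $56(1+E_k/\rho^2)$ probes.

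*Conclusion of the stage.* By Lemma 8,
$$\|Bc_m\|\le\|Bp_m\|+2m\delta\le\gamma/4+\sigma\le\gamma/2.$$
The other two parts of (8) follow from $\|c_m-p_m\|\le m\delta$. This completes the induction and proves the claims about the final point.

*Cost.* By Lemma 6 and (7), an accelerated stage makes $O(q_0+m+\lambda^2\gamma^2/\rho^2)=O(m)$ calls of the two procedures. Also by (7), $\lambda\le\kappa$ and $R/\rho\le\kappa^{3/2}$, so $\rho/\delta\le6500\kappa^{7/2}$. Each call therefore makes $O(n\log\kappa)$ queries. Since $n\ge\nu/2$, a stage of either kind costs
$$O\Big(\min\Big\{\frac R\gamma,\frac R{\gamma\nu}\Big\}\log\kappa\Big).$$
In the tolerant model $R/(\gamma\nu)=(R/\gamma)^{1/2}(R/\rho)^{1/3}$. Both entries of the minimum grow geometrically with the stage, so the total is $O(\mathcal N_1\log\kappa)$. In the strict model $R/(\gamma\nu)$ is the larger of this quantity and $R/\rho$. Each of the $O(\log\kappa)$ stages then costs $O(\mathcal N_2\log\kappa)$. □

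We turn to lower bounds. If $r>0$, an affine mapping can be evaluated anywhere by querying near $x_0$ and extrapolating. So the classical affine examples cannot show any dependence on $r$.

The notation of the following construction is independent of that of Algorithm 1. Assume (C4), and put
$$m=\Big\lfloor\min\Big\{\Big(\frac R{32r}\Big)^{2/3},\frac\kappa{384}\Big\}\Big\rfloor\ge1,\qquad n=2\Big\lfloor\sqrt{\frac\kappa{384m}}\Big\rfloor\ge2,$$
$$L=\frac R2,\qquad G=3\varepsilon,\qquad \Delta=\frac L{2m},\qquad \beta=\frac1{\sqrt{mn}},\qquad \eta=\beta G.$$
Then $8Gn^2\le\Delta$ and $mn=\Omega(\mathcal N_1)$.

Write points of $\mathbb R^{1+mn}$ as $x=(s,(y_{j,i}))$, with $1\le j\le m$ and $1\le i\le n$. We also label the pair $(j,i)$ by $k=(j-1)n+i$. Define the affine functions
$$y_{j,0}=\beta(s-(j-1)\Delta),\qquad \ell_{j,i}=y_{j,i-1}-y_{j,i}-2\eta,$$
and put
$$f(x)=\frac G{2L}(L-s)_+^2+\frac18\sum_{j,i}(\ell_{j,i})_+^2.$$
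Let $f_k$ be the same expression with only the terms $\ell_1,\dots,\ell_k$ in the sum.

Let $b_0=0$ and $b_i=b_{i-1}+2\eta+4\eta(n-i+1)$. Then $b_n=2\eta n(n+2)\le\beta\Delta/2$. Define
$$\psi_0=-s,\qquad \psi_{j,i}=y_{j,0}-b_i-y_{j,i},\qquad C_0=\{x:\psi_k(x)\le0\ \text{ for }0\le k\le mn\}.$$
Call $x$ *$k$-flat* if $|y_{k'}|\le\eta$ for all $k'>k$.

**Lemma 9.** *(i) The function $f$ is convex with $1$-Lipschitz gradient and vanishes at a point of norm $\sqrt2L\le R$. If $s\le L/2$, then $\|\nabla f(x)\|>\varepsilon$ and $f(x)\ge GL/8$.*

*(ii) The polyhedron $C_0$ contains $0$ and is invariant under $I-\nabla f$.*

*(iii) Let $k=(j-1)n+i$ with $1\le j\le m$ and $0\le i<n/2$, and let $x$ be $k$-flat. Then $\max_l\psi_l(x)$ is attained only at indices $l\le k+1$. If moreover $\operatorname{dist}(x,C_0)\le r$, then $s\le L/2$ and $\nabla f(x)=\nabla f_{k+1}(x)$.*

*Proof.* (i) We can write $f(x)=\frac12\|(Ax+a)_+\|^2$ with a vector $a$ and a linear map $A$ satisfying
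$$\|Ax\|^2\le\Big(\frac GL+\frac{m\beta^2}2\Big)s^2+\sum_{j,i}y_{j,i}^2\le\|x\|^2.$$
This gives convexity and the Lipschitz bound. The vector $v=(1,\beta,\dots,\beta)$ has norm $\sqrt2$, and $f(Lv)=0$. Every $\ell_{j,i}$ is constant in the direction $v$. So for $s\le L/2$,
$$\langle\nabla f(x),v\rangle=-G(1-s/L)\le-G/2,$$
and $\|\nabla f(x)\|\ge3\varepsilon/(2\sqrt2)>\varepsilon$. The first term of $f$ is then at least $GL/8$.

(ii) Clearly $0\in C_0$. Let $x\in C_0$, and mark the coordinates of $x-\nabla f(x)$ by primes. With the convention $\ell_{j,n+1}=0$,
$$s'=s+G(1-s/L)_+-\frac\beta4\sum_j(\ell_{j,1})_+,\qquad y'_{j,i}=y_{j,i}+\tfrac14(\ell_{j,i})_+-\tfrac14(\ell_{j,i+1})_+.$$
On $C_0$ we have $\ell_{j,1}\le4\eta n$, so the term subtracted in $s'$ is at most $\beta mn\eta=G$. Hence $0\le s-Gs/L\le s'\le s+G$, and $y'_{j,0}\le y_{j,0}+\eta$.

For fixed $s$, the number $y'_{j,i}$ is a nondecreasing function of each of $y_{j,1},\dots,y_{j,n}$. It is thus smallest when $y_{j,l}=y_{j,0}-b_l$ for every $l$. In that case $\ell_{j,l}=4\eta(n-l+1)$, and so
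$$y'_{j,i}\ge y_{j,0}-b_i+\eta\ge y'_{j,0}-b_i.$$

(iii) For $l\ge1$ we have $\psi_l=\beta s-t_l-y_l$, where the constants $t_l$ satisfy $t_{l+1}-t_l\ge6\eta$. Flatness therefore gives $\psi_{k+1}(x)>\psi_l(x)$ for $l>k+1$.

Suppose that $s>j\Delta$. The affine function $\sum_{l>n/2}\psi_{j,l}$ is nonpositive on $C_0$, and its gradient has norm $(n^2\beta^2/4+n/2)^{1/2}\le\sqrt n$. By flatness, its value at $x$ exceeds
$$\frac n2(\beta\Delta-b_n-\eta)\ge\frac{n\beta\Delta}8.$$
Consequently,
$$\operatorname{dist}(x,C_0)>\frac{\sqrt n\,\beta\Delta}8=\frac R{32m^{3/2}}\ge r.$$

So $\operatorname{dist}(x,C_0)\le r$ implies $s\le j\Delta\le L/2$. In particular, $y_{j',0}\le0$ for $j'>j$. Together with flatness, this gives $\ell_l(x)\le0$ for every $l>k+1$. These terms do not contribute to the gradient. □

**Theorem 2.** *Let $H$ be separable and infinite-dimensional, and let (C4) hold. Suppose that a randomized method succeeds within $N$ queries with probability at least $1/2$ whenever (C1)–(C3) hold with $h=0$. Then $N\ge c\,\mathcal N_1$ in the tolerant model and $N\ge c\,\mathcal N_2$ in the strict model, where $c>0$ is absolute.*

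*The first bound remains valid if each instance includes a $(-1)$-demimetric mapping $W$, with $F(W)=C$ and $I-W$ demiclosed at zero, and every query $x$, even a refused one, also returns $Wx$.*

*Proof.* By translation we may take $x_0=0$.

*Tolerant model.* Given orthonormal vectors $e_0,\dots,e_{mn}$, put
$$Ux=(\langle x,e_k\rangle)_{k=0}^{mn},\qquad T=I-\nabla(f\circ U),\qquad C=U^{-1}(C_0).$$
By Lemma 9, conditions (C1)–(C3) hold. Also $\operatorname{dist}(x,C)=\operatorname{dist}(Ux,C_0)$.

Let $Wx$ be the projection of $x$ onto the half-space $\{\psi_l\circ U\le0\}$, where $l$ is the least index maximizing $\psi_l(Ux)$. This half-space contains $C$, so $W$ is $(-1)$-demimetric with $F(W)=C$. Demiclosedness follows from $\sqrt2\|x-Wx\|\ge\max_l\psi_l(Ux)$.

Let $0=k_0<\dots<k_{N_0-1}$ be the indices allowed in Lemma 9(iii), so that $N_0=mn/2$, and put $k_{N_0}=mn$. Number the queries from $0$. Define the *truncated reply* to query $t$ by using $f_{k_t+1}$ in place of $f$ and only $\psi_0,\dots,\psi_{k_t+1}$ in the definition of $W$. This reply involves only $e_0,\dots,e_{k_t+1}$.

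We choose the $e_k$ inductively from a fixed infinite orthonormal sequence, starting with any $e_0$. Suppose that $t<N_0$ and that $e_0,\dots,e_{k_t}$ have been chosen. For each of the $2^t$ patterns of refusals, simulate the method with that pattern and with truncated replies to queries $0,\dots,t-1$. The resulting queries with numbers $0,\dots,t$ form a finite family $\mathcal X_t$ of random vectors, which contains $\mathcal X_{t-1}$ if $t\ge1$.

An orthonormal sequence tends weakly to zero. By dominated convergence, we can therefore choose unused members $e_k$, for $k_t<k\le k_{t+1}$, such that
$$\mathbb P\big(|\langle X,e_k\rangle|>\eta\ \text{ for some }X\in\mathcal X_t\big)\le\frac1{4mn}.$$
This defines one nonrandom instance. With probability at least $3/4$, the point $UX$ is $k_t$-flat for all $t<N_0$ and all $X\in\mathcal X_t$.

On this event, Lemma 9(iii) and induction on $t$ show that the true replies equal the truncated ones. So the true run is one of the simulated runs, and every answered query among the first $N_0$ has $s\le L/2$. By Lemma 9(i), its residual exceeds $\varepsilon$. Hence $N>N_0=\Omega(\mathcal N_1)$.

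*Strict model.* The bound just proved still applies. For a second bound, fix a unit vector $e_0$ and write $s=\langle x,e_0\rangle$. For $a\in[R/4,R/2]$ put
$$g_a(x)=-2\varepsilon s+\tfrac12(s-a)_+^2,\qquad C_a=\{x:s\le a+2\varepsilon\}.$$
The mapping $I-\nabla g_a$ replaces $s$ by $\min\{s,a\}+2\varepsilon$, so (C1)–(C3) hold.

Choose $a$ uniformly. Let $s_1,\dots,s_N$ be the $s$-coordinates of the queries made when every query $x$ receives the reply $x+2\varepsilon e_0$. They are independent of $a$. The true run makes the same queries up to and including the first one with $s_t>a$, and all earlier queries have residual $2\varepsilon$. Success requires this query to be answered, so $a<s_t\le a+2\varepsilon+r$ for some $t$.

This event has probability at most $4N(2\varepsilon+r)/R$. Therefore $N\ge\frac1{24}\min\{\kappa,R/r\}$. Together with the first bound, this gives $N=\Omega(\mathcal N_2)$. □

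**Remark 2.** Every set $C_a$ contains the ball of radius $R/4$ about $x_0$. Taking $r=0$, we see that in the strict model a starting point deep inside the domain allows no acceleration by itself.

## 3 Application

In this section $H$ is separable and infinite-dimensional and $0\le r\le R/400$. We work in the tolerant model, and methods access the data only through $T$.

### 3.1 Split feasibility problem

Let $A$ be a linear operator from $H$ to a Hilbert space $H_2$ with $\|A\|\le1$, and let $D\subset H$ and $Q\subset H_2$ be closed and convex. The problem is to find $x\in D$ with $Ax\in Q$. The CQ mapping of C. Byrne [5],
$$T=P_D(I-A^*(I-P_Q)A),$$
belongs to $\mathcal F$. Here $g=\frac12\operatorname{dist}(A\,\cdot,Q)^2$ and $h$ is the indicator function of $D$.

**Theorem 3.** *Consider the problems that have a solution within distance $R$ of $x_0$ and satisfy (C2). Let $0<\alpha\le R/40$. The worst-case number of queries needed to obtain an answered query $x\in D$ with $\operatorname{dist}(Ax,Q)\le\alpha$ is*
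$$\min\Big\{\frac{R^2}{\alpha^2},\ \frac R\alpha\Big(\frac Rr\Big)^{1/3}\Big\},$$
*up to a factor $O(\log(R/\alpha))$.*

*Proof.* Apply Theorem 1 with $\varepsilon=\alpha^2/(4R)$, and then query $x=Tu\in D$. This query is answered by Lemma 3, and (1) gives $\frac12\operatorname{dist}(Ax,Q)^2\le2R\varepsilon=\frac12\alpha^2$.

By the proof of Lemma 9(i), the first instance of Theorem 2 is a CQ mapping with $D=H$ and $Q$ a translated orthant. Take $\varepsilon=3\alpha^2/R$ in that instance. Every point with $s\le L/2$ then satisfies $\operatorname{dist}(Ax,Q)^2\ge GL/4>\alpha^2$, so the proof of Theorem 2 gives the lower bound. □

### 3.2 Strongly convex minimization

**Theorem 4.** *Let $0<\mu\le1/2400$, and consider the instances of (C1)–(C3) in which $g$ is $\mu$-strongly convex. The worst-case number of queries needed to obtain an answered query within $R/10$ of the fixed point is*
$$\min\{\mu^{-1},\ \mu^{-1/2}(R/r)^{1/3}\},$$
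*up to a factor $O(\log(1/\mu))$.*

*Proof.* The mapping $T$ is a $(1-\mu)$-contraction, so $\|u-x^*\|\le\|Bu\|/\mu$. Theorem 1 with $\varepsilon=\mu R/10$ gives the upper bound.

For the lower bound, take the first instance $T$ of Theorem 2 with $\varepsilon=6\mu R$. The mapping $(1-\mu)T$ is the gradient step of $(1-\mu)f\circ U+\frac\mu2\|\cdot\|^2$. It preserves $C$ because $0\in C$, and its values carry the same information as those of $T$.

Let $x_\mu$ be its fixed point. Comparing objective values with the zero of $f\circ U$ of norm $\sqrt2L$ gives $\|x_\mu\|\le R$ and $f(Ux_\mu)\le\mu L^2/(1-\mu)$. Since $G=36\mu L$, the $s$-coordinate of $x_\mu$ is at least $3L/4$. So every query with $s\le L/2$ is at distance at least $R/8$ from $x_\mu$, and the proof of Theorem 2 applies. □

### 3.3 Overshoot of accelerated methods

**Corollary 1.** *Let $0<\varepsilon\le R/400$, and let $c$ be as in Theorem 2. Suppose that a deterministic method with unrestricted access to $T$ reaches residual $\varepsilon$ within $N<c\kappa$ queries whenever (C1) and (C3) hold. Let $r\le R/400$ satisfy*
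$$0\le r<c^3R\,\kappa^{3/2}/N^3.$$
*Then, for some instance of Assumption 1, the method queries a point at distance greater than $r$ from $C$.*

*Proof.* Otherwise the method would never be refused, and Theorem 2 would give $N\ge c\,\mathcal N_1$. The hypotheses give $N<c\,\mathcal N_1$. □

In particular, if $N\le K\sqrt\kappa$ and $\kappa>(K/c)^2$, the method leaves some invariant set by a fraction of $R$ that depends only on $K$.

## 4 Numerical illustration

**Example 1.** Let $r=R\kappa^{-t}$ with $t>0$ fixed and $\kappa\to\infty$. By Theorems 1 and 2, the optimal number of queries is $\kappa^{p}$ up to logarithmic factors. Table 1 lists $p$. The values are computed from the theorems, not from experiments.

| $t$ | $3/10$ | $3/4$ | $9/10$ | $1$ | $6/5$ | $3/2$ |
|---|---|---|---|---|---|---|
| tolerant model | $3/5$ | $3/4$ | $4/5$ | $5/6$ | $9/10$ | $1$ |
| strict model | $3/5$ | $3/4$ | $9/10$ | $1$ | $1$ | $1$ |

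Table 1. The optimal exponent. Unrestricted acceleration has $p=1/2$ and plain iteration has $p=1$.

The two models have the same exponent for $t\le3/4$. For $1\le t<3/2$, the exponent of plain iteration can be improved only if refusals are tolerated.

## Conclusion

For forward-backward mappings on a separable infinite-dimensional Hilbert space, staying within $r$ of an unknown invariant convex set multiplies the cost of acceleration by $(R/r)^{1/3}$, up to logarithmic factors, until the cost of plain iteration is reached. Forbidding refusals adds $R/r$ queries, subject to the same cap. We have not determined whether the logarithmic factors can be removed. We also do not know whether Theorem 1 holds for mappings that have no extension in $\mathcal F$ to the whole space.
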